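\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}

\title{Beyond Checkerboards: Universal Classification and a\\
Logarithmic Barrier for Binary Checkered Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

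\begin{document}
\maketitle

\begin{abstract}
Binary checkered regression multiplies $m$ hyperbolic tangents of affine functions, so its decision regions are two-colorings of hyperplane arrangements. We prove that such regions are universal: for every distribution on $\R^d$, checkered classifiers come arbitrarily close to the Bayes risk, and the same holds for any number of classes. For two classes and uniform inputs on a cube, we determine exactly which posterior probabilities the model can approximate. For the piecewise constant ones among them, the best excess log-loss is $\mathcal{O}(1/\log m)$ under a geometric margin condition. This order is sharp. If the input density is bounded below on the cube, no binary posterior is approximated at rate $o(1/\log m)$ unless the set where it approaches $1/2$ is a union of hyperplane sections. In particular, a planar problem that four added $\tanh$ units solve to any accuracy requires $\exp(\Theta(1/\varepsilon))$ multiplied units at accuracy $\varepsilon$. The upper bounds rest on a Besicovitch-type construction and the lower bound on a Nikodym inequality. The lower bound does not cover noiseless labels or the misclassification error.
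\end{abstract}

\section{Introduction}

A network that adds sigmoidal units can approximate every continuous function on a cube \citep{cybenko}, at a polynomial rate when the function is smooth enough \citep{barron}. Sums of products of such units are universal too \citep{choi}. These results depend on the final sum, which makes the model a linear space.

Checkered regression has no such sum. It is the main example of a sum-log-concave model in \citet{achab}, where it is proposed as an extension of logistic regression to data that are not linearly separable. Its binary version is a single product of $m$ hyperbolic tangents, and it predicts the parity of $m$ halfspaces. Achab shows that it gives the exact posterior of certain Gaussian mixtures. That work leaves open which other problems the model can solve, and with how many units. The model looks restrictive: each hyperplane changes the predicted label along its entire length, so there is no evident way to correct a prediction locally.

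In this paper, we show that local corrections are possible, and we measure their cost. The idea is to use thin slabs that are nearly disjoint where they are needed and overlap heavily everywhere else.

The closest earlier results come from geometric measure theory. \citet{davies} proved that any measurable planar set can be covered by lines whose union has the same area. \citet{falconer} extended this to higher dimensions; see \citet{cchk} for a Baire category approach and \citet{cfmmt} for coverings by curves. These theorems are qualitative, concern Lebesgue measure, and do not control how many times a point is covered, which is what a parity depends on. Our Theorem~\ref{thm:slabs} covers most points exactly once, applies to every distribution, and bounds the number of slabs. Its basic step adapts the dyadic Besicovitch sets of \citet{sawyer} and \citet{keich}. As in the zigzags of \citet{cc}, we keep the pieces that such constructions usually discard. Our lower bound uses the $L^2$ argument of \citet{cordoba}. All the geometric statements that we need are proved below.

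\paragraph{Key contributions}
We allow a bias in each unit and prove the following.
\begin{enumerate}
\item \emph{Universality.} For every distribution and every number of classes, the infimum of the risks of checkered classifiers is the Bayes risk. Under a margin condition, the gap is $\mathcal{O}(1/\log m)$ (Theorem~\ref{thm:universal}).
\item \emph{The closure of the binary model.} For uniform inputs on a cube, we describe all the posteriors that can be approximated. The predicted label is arbitrary, while the confidence either vanishes or follows an explicit product formula (Theorem~\ref{thm:closure}).
\item \emph{A sharp rate for the binary log-loss.} Approximable piecewise constant posteriors that satisfy the margin condition have excess log-loss $\mathcal{O}(1/\log m)$ (Theorem~\ref{thm:upper}). For densities bounded below on the cube, a matching lower bound holds for every posterior whose undecided set is not a union of hyperplane sections (Theorem~\ref{thm:lower}).
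\end{enumerate}
These results concern the global infimum of the population loss. We make no claim about whether gradient methods reach it.

\paragraph{Notations}
We write $\Omega=[0,1]^d$, $|A|$ for the Lebesgue measure of a set $A$, and $\|\cdot\|$ for the Euclidean norm. Sets and labelings are Borel, and $m\ge2$ in all rates. We set
\begin{equation}\label{eq:phi}
\phi(z)=-\log|\tanh(z/2)|=2\sum_{j\ge1\text{ odd}}\frac{e^{-j|z|}}{j}\in(0,\infty].
\end{equation}
The series shows that $\phi$ is strictly convex on each half-line, that $\phi(z)\ge2e^{-|z|}$, that $\phi(z)\sim2e^{-z}$ as $z\to\infty$, and that
\begin{equation}\label{eq:decay}
\phi(z+s)\le e^{-s}\phi(z)\qquad\text{for }z>0,\ s\ge0.
\end{equation}
Let $\kl(r,f)$ be the Kullback--Leibler divergence between the Bernoulli laws with parameters $\frac{1+r}2$ and $\frac{1+f}2$. We will use
\begin{equation}\label{eq:kl}
\frac{(r-f)^2}{2}\le\kl(r,f)\le\log\frac{2}{1-|f|},
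\qquad \kl(r,\vartheta r)\le1-\vartheta\quad(0\le\vartheta\le1).
\end{equation}
The first inequality is Pinsker's. The last follows from convexity and $\kl(r,0)\le\log2$.

\section{Motivation}

\subsection{The checkered regression model}

With $c\ge2$ classes, the model of \citet{achab} outputs the circular convolution of $m$ SoftArgMax vectors indexed by $\mathbb{Z}/c\mathbb{Z}$. A \emph{checkered classifier} predicts a most probable class. We take the logits to be affine in $x$, which amounts to appending a constant feature. Without biases, the binary prediction would be constant along rays.

For $c=2$, the output is $p(0|x)=(1+f(x))/2$, where
\[
f(x)=\prod_{k=1}^m\tanh\Big(\frac{\ell_k(x)}2\Big),\qquad \ell_1,\dots,\ell_m\text{ affine}.
\]
We call $f$ a \emph{score} and its factors \emph{units}. Let $\cF_m$ be the set of scores with at most $m$ units, and let $\cF=\bigcup_m\cF_m$. The set $\cF$ is closed under products. For a random pair $(X,Y)$ in $\R^d\times\{0,1\}$, put
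\[
r(x)=2\,\P(Y=0\,|\,X=x)-1,\qquad
\cE(f)=\E\,\kl\big(r(X),f(X)\big),\qquad
\cE_m=\inf_{f\in\cF_m}\cE(f).
\]
Thus $\cE(f)$ is the expected log-loss of the model minus that of the true posterior.

\subsection{Two motivating examples}

\begin{example}[Logical AND]
Two units represent the XOR of two half-planes. No number of units represents a quadrant exactly, because the color of a checkerboard changes across full lines. Theorem~\ref{thm:universal} shows that the quadrant is nevertheless a limit of checkerboards.
\end{example}

\begin{example}[Noisy square]\label{ex:square}
Let $X$ be uniform on $[0,1]^2$. Let $Y$ be a fair coin on $[\frac13,\frac23]^2$, and let $Y=0$ elsewhere. Write the inner square as $\{\ell_1,\dots,\ell_4\le0\}$. The additive network whose logit for class $0$ is $t\sum_{i=1}^4(1+\tanh(t^2\ell_i))$ has excess log-loss tending to zero as $t\to\infty$. Indeed, this logit is nonnegative, has integral $\mathcal{O}(1/t)$ over the inner square, and tends to infinity outside it. For the same problem, we will prove that $\cE_m=\Theta(1/\log m)$.
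\end{example}

\section{Main assumption}

\subsection{Geometric margin}

Let $y$ be a map from $\cX\subseteq\Omega$ to a finite set of labels. Its margin at $x\in\cX$ is
\[
\Delta(x)=\min\Big(1,\ \inf\{\|x-x'\|_\infty: x'\in\cX,\ y(x')\ne y(x)\}\Big).
\]
Our quantitative upper bounds use the following condition, a variant of the margin exponent of \citet{sc}.

\begin{assumption}[Margin]\label{ass:margin}
We have $\P(X\in\cX)=1$, and $M:=\E[\Delta(X)^{-\alpha}]<\infty$ for some $\alpha\in(0,1]$.
\end{assumption}

It holds for every $\alpha<1$ if $X$ has a bounded density on $\Omega$ and the labels are separated by finitely many compact Lipschitz hypersurfaces, since then $\P(\Delta(X)\le t)=\mathcal{O}(t)$. It also allows singular distributions.

\subsection{Elementary properties of products}

The modulus of a score is the probability of avoiding a random union of slabs.

\begin{property}[Random slabs]\label{prop:random}
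Let $\tau_1,\dots,\tau_m\ge0$ be independent, with $\P(\tau_k\le t)=\tanh(t/2)$. Let $U=\bigcup_k\{|\ell_k|\le\tau_k\}$. Then $\P(x\notin U)=\prod_k|\tanh(\ell_k(x)/2)|$ for every $x$.
\end{property}

\begin{proof}
The events $\{\tau_k<|\ell_k(x)|\}$ are independent.
\end{proof}

The next lemma says that a product whose zeros lie in an interval cannot be moderately small there without often being very small. Its constant does not depend on the number of units.

\begin{lemma}[Deep minima]\label{lem:deep}
For every $\theta\in(0,1)$ there is $C_\theta$ with the following property. Let $J$ be a compact interval and let $g(t)=\prod_k|\tanh(a_k(t-t_k)/2)|$ be a finite product with $a_k>0$ and $t_k\in J$. Then
\[
\int_J(1-g)\le C_\theta\,\big|\{t\in J: g(t)\le\theta\}\big|.
\]
\end{lemma}

\begin{proof}
For $\beta\ge1$, let $g_\beta$ be the product with slopes $\beta a_k$. Consider the random intervals
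\[
I_k=\{t\in J:a_k|t-t_k|\le\tau_k\},\qquad I_k'=\{t\in J:\beta a_k|t-t_k|\le\tau_k\}\subseteq I_k.
\]
Since $t_k\in J$, we have $|I_k'|\ge|I_k|/\beta$. A finite family of intervals has a disjoint subfamily that covers at least half of its union. Hence $|\bigcup I_k|\le2\beta|\bigcup I_k'|$, and Property~\ref{prop:random} gives
\[
\int_J(1-g)\le2\beta\int_J(1-g_\beta).
\]
Define $z_0>0$ by $\tanh(z_0/2)=\theta$. Where $g(t)>\theta$, all the numbers $a_k|t-t_k|$ exceed $z_0$. At such points, \eqref{eq:decay} gives
\[
1-g_\beta\le-\log g_\beta\le e^{-(\beta-1)z_0}(-\log g)\le e^{-(\beta-1)z_0}\,\frac{1-g}{\theta}.
\]
Choose $\beta$ with $2\beta e^{-(\beta-1)z_0}\le\theta/2$. Then $\int_J(1-g)\le2\beta|\{t\in J:g\le\theta\}|+\frac12\int_J(1-g)$, so $C_\theta=4\beta$ works.
\end{proof}

\section{The slab decomposition}

In this section, we represent an arbitrary labeling by slabs that cross the whole domain. We build all the slabs at once for every value of a common shift $u$, which will later be chosen at random.

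\begin{definition}[Band]
A \emph{band} $B$ consists of an affine function $a$ and a constant \emph{thickness} $b>0$. Its \emph{fiber} at $x$ is the interval $B(x)=(a(x),a(x)+b]$.
\end{definition}

For fixed $u$, the set $\{x:u\in B(x)\}$ is the slab between two parallel hyperplanes, or is trivial if $a$ is constant. In each family below, some bands are declared \emph{blank}. They mark the places where the construction abstains. We write $R(x)$ for the union of the blank fibers at $x$.

\subsection{One cut}

We begin with bands in a single variable $\xi$. Outside a small blank set, knowing which fiber contains $u$ will give correct information about $\xi$.

\begin{lemma}[One cut]\label{lem:cut}
Let $n$ be a positive multiple of $4$. There is a family of at most $4^{n+1}$ bands in the variable $\xi\in\R$, each either blank or tagged by an interval $J\in\{[0,1],[0,\frac34],[\frac14,1]\}$, such that:
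\begin{enumerate}[(i)]
\item If $\Lambda\ge\max(1,|\xi|,|1-\xi|)$, all the fibers at $\xi$ lie in $(-5\Lambda,5\Lambda]$.
\end{enumerate}
Moreover, for each $\xi\in[0,1]$, some tagged bands can be declared \emph{live at $\xi$} so that:
\begin{enumerate}[(i)]
\setcounter{enumi}{1}
\item The tags of the live bands contain $\xi$, and
\[
\sum_{\mathrm{live}}b\le1+\frac1n,\qquad\sum_{\mathrm{live}}b\,|J|\le\frac78\Big(1+\frac1n\Big).
\]
\item $|R(\xi)|\le8/n$.
\item Let $u\notin R(\xi)$. If $u\in(0,1]$, exactly one tagged band has $u$ in its fiber, and this band is live. Otherwise, none does.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Construction.} We run a Cantor construction on $(0,\xi]$ and remove total length $1/n$ at each generation, continuing even after the remaining length becomes negative. Put
\[
L_j=2^{-j}\Big(\xi-\frac jn\Big),\qquad D_j=L_j-L_{j+1}=2^{-j-1}\Big(\xi-\frac{j-1}n\Big).
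\]
For a word $\upsilon=(\upsilon_0,\dots,\upsilon_{j-1})\in\{0,1\}^j$, define
\[
a_\upsilon=\sum_{i<j}\upsilon_iD_i,\qquad G_\upsilon=(a_\upsilon+L_{j+1},\ a_\upsilon+D_j].
\]
We call $G_\upsilon$ a \emph{gap of generation $j$}. Its endpoints are affine in $\xi$ and its length is $2^{-j}/n$, so it is a band. The gaps of one generation have total thickness $1/n$.

The first half of the family consists of:
\begin{itemize}
\item the gaps of generation $j<n/4$, tagged $[0,1]$;
\item the gaps of generation $n/4\le j<n$, tagged $[\frac14,1]$;
\item the blank bands $(a_\upsilon-2^{1-2n},a_\upsilon]$, for $\upsilon\in\{0,1\}^{2n}$.
\end{itemize}
A gap of generation $j$ is live if $j<n\xi$. To obtain the second half, replace $\xi$ by $1-\xi$ throughout, translate the resulting fibers by $\xi$, and replace the tag $[\frac14,1]$ by $[0,\frac34]$. There are at most $2(2^n+4^n)\le4^{n+1}$ bands.

\textbf{(i)} For $j<2n$ we have $|D_j|\le2^{-j-1}(\Lambda+2)$, so $|a_\upsilon|\le\Lambda+2$. Every fiber of the first half has length at most $1$ and ends at some $a_\upsilon$. Allowing for the translation in the second half, all endpoints have modulus at most $2\Lambda+3\le5\Lambda$.

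\textbf{(ii)} If a gap tagged $[\frac14,1]$ is live, then $\xi>\frac14$; the second half is symmetric. The live bands have total thickness $(\lceil n\xi\rceil+\lceil n(1-\xi)\rceil)/n\le1+1/n$. Those tagged $[0,1]$ contribute at most $\frac12$ to it. The weighted sum is therefore at most $\frac34(1+\frac1n)+\frac18$.

\textbf{(iii)} Let $i=\lfloor n\xi\rfloor\le n$. Then
\[
\sum_{j\ge i}|D_j|\le\frac{2^{-i}}n\sum_{k\ge0}(k+2)2^{-k-1}=\frac{3\cdot2^{-i}}n.
\]
So the blank fibers of the first half whose words share their first $i$ letters lie in one interval of length $3\cdot2^{-i}/n+2^{1-2n}$. Summing over the $2^i$ prefixes gives at most $3/n+2^{1-n}\le4/n$. The second half obeys the same bound.

\textbf{(iv)} Write $\langle p,q\rangle=\1\{u>p\}-\1\{u>q\}$. For $\upsilon\in\{0,1\}^j$, whatever the signs of the lengths,
\[
\langle a_\upsilon,a_\upsilon+L_j\rangle
=\langle a_{\upsilon0},a_{\upsilon0}+L_{j+1}\rangle+\1\{u\in G_\upsilon\}+\langle a_{\upsilon1},a_{\upsilon1}+L_{j+1}\rangle.
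\]
Iterate this identity down to generation $2n$. Since $-2^{1-2n}\le L_{2n}\le0$, the brackets of that generation vanish when $u\notin R(\xi)$. For such $u$ and every $j\le n$, we obtain
\begin{equation}\label{eq:telescope}
\sum_{\upsilon\in\{0,1\}^j}\langle a_\upsilon,a_\upsilon+L_j\rangle
=\#\{\text{gaps of generation in }[j,2n)\text{ that contain }u\}.
\end{equation}
For $j=\lceil n\xi\rceil$ we have $L_j\le0$, so the left side is nonpositive. Hence every gap that contains $u$ is live. For $j=0$, \eqref{eq:telescope} says that the number of these gaps is $\1\{u\in(0,\xi]\}$. In the same way, the second half contributes $\1\{u\in(\xi,1]\}$.
\end{proof}

\subsection{Decomposition of a labeling}

The tagged pieces are again bands, so the cut can be repeated inside them. A cut with parameter $n$ multiplies the number of bands by a factor exponential in $n$. To avoid losing extra logarithms, we use coarser cuts at greater depths, where few points remain unresolved.

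\begin{theorem}[Slab decomposition]\label{thm:slabs}
Let $y$ be a labeling of $\cX\subseteq\Omega$, let $\alpha\in(0,1]$ and let $N\ge2$. There is a family of at most $N$ bands, each either blank or labeled, such that for every $x\in\cX$:
\begin{enumerate}[(i)]
\item All the fibers at $x$ lie in $(0,1]$. Every $u\in(0,1]\setminus R(x)$ lies in the fiber of exactly one labeled band, and its label is $y(x)$.
\item For an absolute constant $C$,
\[
|R(x)|\le\frac{C\,d^{2+\alpha}}{\alpha^2\,\Delta(x)^\alpha\,\log N}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Set $\kappa=16d/\alpha$, $\rho=1-1/\kappa$ and $T=\log_2N/(10\kappa^2)$. We prove (ii) in the form $|R(x)|\le40(d/\Delta(x))^\alpha/T$. If $T<1$, the single blank band $(0,1]$ suffices. Otherwise, let $K=\lceil\frac\kappa2\log T\rceil$. For $0\le k<K$, let $n_k$ be the smallest multiple of $4$ that is at least $K+\kappa T\rho^k$.

\textbf{The tree.} A \emph{node} is a band together with a closed box in $\Omega$. The root is the band $(0,1]$ with the box $\Omega$. A node is \emph{pure} if $y$ takes at most one value on the part of $\cX$ in its box. A pure node becomes a leaf labeled by that value, or arbitrarily if there is none. An impure node of depth $K$ becomes a blank leaf.

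An impure node of depth $k<K$ is split as follows. Let $i=1+(k\bmod d)$, and let $\xi(x)$ be the increasing affine function of $x_i$ that maps the $i$-th side of the box onto $[0,1]$. This side will have length at least $(3/4)^k$, so $|\xi|,|1-\xi|\le\Lambda:=2^k$ on $\Omega$. Cut the band into $10\Lambda n_k$ consecutive bands of equal thickness. Declare the first $5\Lambda$ and the last $5\Lambda$ of them blank. Replace each remaining one, say $(a,a+b]$, by the family of Lemma~\ref{lem:cut} with $n=n_k$ and $\xi=\xi(x)$, transported by $u\mapsto a(x)+bu$. The blank bands become leaves. A band tagged $J$ becomes a node, whose box is the part of the parent box where $\xi\in J$.

By Lemma~\ref{lem:cut}-(i), the fibers of all the children lie in the fiber of their parent. This holds for every $x\in\Omega$, whether or not $x$ is in the parent box.

\textbf{Size.} Since $n_k\ge\max(4,k)$, a node of depth $k$ has at most $10\cdot2^kn_k4^{n_k+1}\le32^{n_k}$ children. Also $K+4\le\kappa\sqrt T$, because $\log T\le\sqrt T$ and $\kappa\ge16$. Therefore
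\[
\sum_{k<K}n_k\le K(K+4)+\kappa^2T\le2\kappa^2T.
\]
There are at most $2^{10\kappa^2T}=N$ leaves. They form our family.

\textbf{(i)} Fix $x\in\cX$. Call the root live, and call a child of a live node live if its band is live at $\xi(x)$. By induction, the box of a live node contains $x$, so this definition makes sense.

Suppose that $u$ lies in the fiber of a live node that is split, but in none of the blank bands created by that split. Apply Lemma~\ref{lem:cut}-(iv) to each transported family. It shows that $u$ lies in exactly one child, and that this child is live. Since fibers are nested, $u$ lies in no descendant of another child.

Thus every $u\in(0,1]$ follows a unique path of live nodes. Either it meets a blank band created by a live node, or it ends in a live leaf and lies in no other leaf. If $u\notin R(x)$, it ends in a labeled leaf. The box of that leaf contains $x$, so its label is $y(x)$.

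\textbf{(ii)} Let $W_k$ be the total thickness of the live impure nodes of depth $k$. The blank fibers created by splitting a live node of depth $k$ cover at most a fraction $1/n_k+8/n_k$ of its fiber. By the preceding paragraph,
\begin{equation}\label{eq:blank}
|R(x)|\le\sum_{k<K}\frac{9}{n_k}W_k+W_K.
\end{equation}
Since $n_k\ge K$, we have $\prod_{k<K}(1+1/n_k)\le e$. Write $s_i$ for the length of the $i$-th side of a box. Lemma~\ref{lem:cut}-(ii) gives, for sums over the live nodes of depth $k$,
\[
\sum b\le e,\qquad\sum b\,s_i\le e\,(7/8)^{\lfloor k/d\rfloor}\quad(1\le i\le d).
\]
The box of a live impure node has a side of length at least $\Delta(x)$. Using $\min(1,t)\le t^\alpha$ and $(7/8)^{\alpha/(2d)}\le\rho$, we get
\[
W_k\le e\min\Big(1,\frac{d\,(7/8)^{\lfloor k/d\rfloor}}{\Delta(x)}\Big)\le4\Big(\frac d{\Delta(x)}\Big)^\alpha\rho^{2k}.
\]
Finally, $\sum_k\rho^{2k}/n_k\le\sum_k\rho^k/(\kappa T)\le1/T$ and $\rho^{2K}\le1/T$. Substituting in \eqref{eq:blank} proves the bound.
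\end{proof}

\section{Application: the approximation power of checkered regression}

\subsection{Universality and rates}

\begin{theorem}[Universal classification]\label{thm:universal}
Let $X$ have any distribution on $\R^d$, let $c\ge2$, and let $y:\R^d\to\mathbb{Z}/c\mathbb{Z}$. Let $e_m$ be the infimum of $\P(\hat y(X)\ne y(X))$ over checkered classifiers $\hat y$ with at most $m$ factors.
\begin{enumerate}[(i)]
\item Under Assumption~\ref{ass:margin}, $e_m\le Cd^{2+\alpha}M/(\alpha^2\log m)$ for an absolute constant $C$.
\item Without any assumption, $e_m\to0$.
\end{enumerate}
\end{theorem}

When $y$ is a Bayes classifier, $e_m$ bounds the gap to the Bayes risk.

\begin{proof}
\textbf{(i)} We may assume $m\ge4$. Apply Theorem~\ref{thm:slabs} with $N=\lfloor m/2\rfloor$. For all but countably many $u$, the probability that $u$ is an endpoint of a fiber at $X$ is zero. By Fubini's theorem, we can fix such a $u\in(0,1]$ with $\P(u\in R(X))\le\E|R(X)|$.

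Given a class $j\neq0$ and an affine function $\ell$, consider the logits equal to $0$ for class $0$, to $t\ell(x)$ for class $j$, and to $-t$ for the other classes. As $t\to\infty$, their SoftArgMax tends to the point mass at $j\1\{\ell(x)>0\}$, wherever $\ell(x)\ne0$.

For each band $(a,a+b]$ with label $j\ne0$, take the two factors given by $(j,\,u-a)$ and $(-j,\,u-a-b)$. For each other band, take a constant factor that tends to the point mass at $0$. Almost surely, the circular convolution of all these factors tends to the point mass at the sum of the labels of the fibers containing $u$. This sum is $y(X)$ unless $u\in R(X)$. Hence $e_m\le\E|R(X)|$.

\textbf{(ii)} Given $\varepsilon>0$, choose compact sets $F_j\subseteq y^{-1}(j)$ whose union $\cX$ has probability at least $1-\varepsilon$. After an affine rescaling, $\cX\subseteq\Omega$, and the margin of $y$ on $\cX$ is bounded below. Applying (i) to the law of $X$ given $X\in\cX$ yields $\limsup e_m\le\varepsilon$.
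\end{proof}

From now on there are two classes. The log-loss punishes confident mistakes, so we use the blank bands to make the model abstain wherever it could be wrong.

\begin{theorem}[Rate for the log-loss]\label{thm:upper}
Suppose that $r=\lambda y$, where $\lambda\in(0,1]$ and $y$ is a $\{-1,0,1\}$-valued labeling that satisfies Assumption~\ref{ass:margin}. Then, for an absolute constant $C$,
\[
\cE_m\le\frac{C\,d^{2+\alpha}M}{\alpha^2\log m}.
\]
\end{theorem}

\begin{proof}
Let $N=\lfloor(m/3)^{1/5}\rfloor$. Since $\cE(0)\le\log2$, we may assume $N\ge5$. Take the bands of Theorem~\ref{thm:slabs}, and call a band \emph{silent} if it is blank or labeled $0$. For $u\in(0,1]$, let $f^u$ be the product of the following functions.
\begin{itemize}
\item The constant $\lambda(1-1/N)$, which is one unit.
\item For each band $(a,a+b]$ labeled $-1$, the function equal to $-1$ if its fiber contains $u$, and to $1$ otherwise. Away from the endpoints, it is the limit of $\tanh(t(u-a))\tanh(t(u-a-b))$ as $t\to\infty$.
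\item For each silent band $(a,a+b]$, the function $\tanh(\frac32s\log N)^{2N^4}$, where $s=2(u-a)/b-1$.
\end{itemize}
This uses at most $2N^5+1\le m$ units. The constant factor keeps the loss bounded. By dominated convergence, $\cE_m\le\cE(f^u)$ for all but countably many $u$.

A factor of the third kind lies in $[0,1]$. If $|s|\le1$, it is at most $e^{-4N}\le1/N$, because $\phi(z)\ge2e^{-|z|}$. If $|s|\ge2$, it is at least $1-4/N^2$, because $|\tanh(z/2)|\ge1-2e^{-|z|}$.

Fix $x\in\cX$. If $y(x)=0$, every $u\in(0,1]$ lies in a silent fiber. Then $|f^u(x)|\le1/N$, so $\kl(0,f^u(x))=-\frac12\log(1-f^u(x)^2)\le1/N$.

If $y(x)\ne0$, Theorem~\ref{thm:slabs}-(i) shows that the union of the silent fibers is $R(x)$. Double each silent fiber about its center, and call the union $R'(x)$. The double of a subinterval lies in the double of the interval. Applying this to the components of $R(x)$ gives $|R'(x)|\le2|R(x)|$. We now use \eqref{eq:kl}.
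\begin{itemize}
\item If $u\in R(x)$, then $|f^u(x)|\le1/5$, so the divergence is at most $1$.
\item If $u\notin R(x)$, then $f^u(x)=\vartheta r(x)$ with $\vartheta\in[0,1]$, so the divergence is at most $1-\vartheta$.
\item If moreover $u\notin R'(x)$, then $\vartheta\ge1-5/N$.
\end{itemize}
In all cases, $\int_0^1\kl(r(x),f^u(x))\,du\le2|R(x)|+5/N$. Taking expectations concludes the proof.
\end{proof}

\begin{corollary}[Free signs]\label{cor:signs}
For any law of $X$ on $\R^d$ and any $y:\R^d\to\{-1,0,1\}$, there are scores $f_n$ with $\E|f_n(X)-y(X)|\to0$.
\end{corollary}

\begin{proof}
Restrict to compact subsets of the three level sets, as in Theorem~\ref{thm:universal}-(ii). Then apply Theorem~\ref{thm:upper} with $\lambda=1$, followed by \eqref{eq:kl}. Outside the compact sets, $|f_n-y|\le2$.
\end{proof}

This has a consequence for the sum-log-concave objective itself. The calibration inequalities of \citet{bjm} compare a predictor with the best measurable function. Here it is enough to compare it with the best checkered model, even when the model is misspecified.

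\begin{corollary}[Calibration]\label{cor:calibration}
If $X$ is bounded, then every score $f$ satisfies
\[
\E\big[|r(X)f(X)|\,\1\{r(X)f(X)<0\}\big]\le\frac12\Big(\cE(f)-\inf_{g\in\cF}\cE(g)\Big).
\]
\end{corollary}

\begin{proof}
Let $y=-1$ where $rf<0$, and $y=1$ elsewhere. Take $f_n\to y$ as in Corollary~\ref{cor:signs}. On the support of $X$, the scores $ff_n$ are uniformly bounded away from $\pm1$. Hence $\inf_{\cF}\cE\le\cE(fy)$. Where $rf<0$,
\[
\kl(r,f)-\kl(r,-f)=|r|\log\frac{1+|f|}{1-|f|}\ge2|rf|.\qedhere
\]
\end{proof}

\subsection{The closure of the binary model}

The sign of a limit of scores is arbitrary, and so is the set where it vanishes. We now show that its nonzero modulus has a rigid form.

\begin{definition}[Envelope]
An \emph{envelope} is a function
\[
G(x)=\exp\Big(-\int e^{w^\top x}\,\nu(dw)\Big)\prod_k\Big|\tanh\frac{\ell_k(x)}2\Big|,
\]
where $\nu$ is a locally finite positive measure on $\R^d$, $(\ell_k)$ is an at most countable family of affine functions, and $e^{-\infty}=0$.
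\end{definition}

\begin{theorem}[Closure]\label{thm:closure}
A function $r$ belongs to the closure of $\cF$ in $L^1(\Omega)$ if and only if $r=yG$ almost everywhere, for some $y:\Omega\to\{-1,0,1\}$ and some envelope $G$.
\end{theorem}

\begin{proof}
\textbf{Sufficiency.} The closure is stable under products and bounded pointwise limits. It contains every $y$ by Corollary~\ref{cor:signs}, and hence every $|\tanh(\ell/2)|$. For $\gamma>0$, it contains
\[
\exp(-\gamma e^{w^\top x})=\lim_{n\to\infty}\tanh\Big(\frac{\log(2n/\gamma)-w^\top x}2\Big)^n.
\]
This handles finite products and finitely supported $\nu$. Riemann sums give compactly supported $\nu$, and monotone limits give the general case.

\textbf{Necessity: units with bounded slopes.} This step is modeled on the classical Laguerre--P\'olya description of limits of real-rooted polynomials. Let $f_n\to r$ almost everywhere. We may assume that $r$ is not almost everywhere zero. Fix $x_0$ with $f_n(x_0)\to r(x_0)\ne0$, and discard the finitely many $n$ with $f_n(x_0)=0$.

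Up to sign, the affine function of each unit of $f_n$ is $z+w^\top(x-x_0)$ with $z>0$. Let $\nu_n=\sum\phi(z)\delta_{(z,w)}$, summed over these units. Its mass $-\log|f_n(x_0)|$ is bounded, so all the $z$ are at least some $z_0>0$. Along a subsequence, $\nu_n$ converges vaguely on $[z_0,\infty]\times\R^d$ to a finite measure $\nu_\infty$.

On each bounded range of $z$, the number of units is bounded. So the part of $\nu_\infty$ on $\{z<\infty\}$ is $\sum_k\phi(z_k)\delta_{(z_k,w_k)}$, for a locally finite family with repetitions allowed. Put $\ell_k(x)=z_k+w_k^\top(x-x_0)$, and define
\[
h_x(z,w)=\frac{\phi(z+w^\top(x-x_0))}{\phi(z)},\qquad h_x(\infty,w)=e^{w^\top(x-x_0)}.
\]
Then $|f_n(x)|=\exp(-\int h_x\,d\nu_n)$, and $G(x):=\exp(-\int h_x\,d\nu_\infty)$ is an envelope.

The function $h_x$ is finite and continuous except where $z+w^\top(x-x_0)=0$. Fix $S$ with $\nu_\infty(\|w\|=S)=0$, and fix $x$ outside the zero sets of the $\ell_k$. The singular points of $h_x$ with $\|w\|\le S$ have a compact neighborhood in $\{z<\infty\}$ of zero $\nu_\infty$-mass. Atoms of $\nu_n$ in this neighborhood have mass bounded below, so there are none for large $n$. It follows that
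\[
\exp\Big(-\int_{\|w\|\le S}h_x\,d\nu_n\Big)\longrightarrow G_S(x):=\exp\Big(-\int_{\|w\|\le S}h_x\,d\nu_\infty\Big)>0.
\]
Hence the modulus of the product of the units with $\|w\|>S$ tends to $|r|/G_S\le1$ almost everywhere. As $S\to\infty$, $G_S$ decreases to $G$, and $|r|/G_S$ increases to a function $g$ with $|r|=gG$. By a diagonal argument, $g$ is the $L^1$ limit of moduli $g_j$ of finite products of units whose gradients $w$ all have norm at least $S_j$, where $S_j\to\infty$.

\textbf{Necessity: steep units.} It remains to prove that $g\in\{0,1\}$ almost everywhere. Otherwise, $\{\theta<g<1-\theta\}$ has positive volume for some $\theta>0$. Fix $\eta\in(0,\frac12)$. By the Lebesgue density theorem, this set fills more than a fraction $1-\eta$ of some cube. The same is then true of $\{\theta<g_j<1-\theta\}$ for large $j$. Rescale that cube to $\Omega$.

Sort the units of $g_j$ into $d$ groups according to a largest coordinate, in modulus, of their gradient. Along a unit segment of $\Omega$ parallel to the $i$-th axis, the units of group $i$ have slopes of modulus at least $S_j'$, where $S_j'\to\infty$. Identify the segment with $[0,1]$, and let $q$ be the length of $\{g_j\le\theta\}$ on it. Every subproduct of $g_j$ is at least $g_j$, so it exceeds $\theta$ outside a set of length at most $q$.

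By Lemma~\ref{lem:deep}, the subproduct $g^0$ of the units of group $i$ that vanish in $[0,1]$ satisfies $\int_0^1(1-g^0)\le C_\theta q$.

Let $e^{-v}$ be the subproduct of those that vanish to the right of $1$. The function $v$ is nondecreasing on $[0,1]$, so $v(1-q)\le\log(1/\theta)$ if $q<1$. By \eqref{eq:decay}, $v(t)\le e^{-S_j'(1-q-t)}\log(1/\theta)$ for $t\le1-q$. Thus
\[
\int_0^1(1-e^{-v})\le q+\frac{\log(1/\theta)}{S_j'},
\]
which also holds if $q=1$. The units that vanish to the left of $0$ obey the same bound.

Integrate over the segments and sum over the groups, using $1-\prod p_k\le\sum(1-p_k)$ for $p_k\in[0,1]$. We find
\[
\frac\theta2\le\int_\Omega(1-g_j)\le d\Big((C_\theta+2)\eta+\frac{2\log(1/\theta)}{S_j'}\Big).
\]
Letting $j\to\infty$ and then $\eta\to0$ gives a contradiction.
\end{proof}

In particular, the form $r=\lambda y$ in Theorem~\ref{thm:upper} covers every piecewise constant posterior that can be approximated at all.

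\begin{corollary}[Piecewise constant posteriors]\label{cor:piecewise}
Suppose that $|r|=\lambda\in(0,1]$ on some open ball in $\Omega$. Then $r$ is in the closure of $\cF$ in $L^1(\Omega)$ if and only if $r\in\{-\lambda,0,\lambda\}$ almost everywhere.
\end{corollary}

\begin{proof}
The constant $\lambda$ is an envelope, which gives sufficiency. Conversely, let $r=yG$, so that $G=\lambda$ almost everywhere on the ball. Then no $\ell_k$ vanishes in the ball. Hence $-\log G$ is convex there, and so constant there. Each term $\phi(\ell_k)$ or $e^{w^\top x}$ is convex on the ball, and strictly convex in every direction not orthogonal to $\nabla\ell_k$ or $w$. Second differences along the coordinate axes show that all the $\ell_k$ are constant and that $\nu$ is carried by $\{0\}$. Thus $G=\lambda$ everywhere.
\end{proof}

\subsection{The logarithmic barrier}

We first bound how much a union of slabs can be compressed. Here a slab with unit normal $e$ and width $\delta$ is a set $\{x:t\le e^\top x\le t+\delta\}$. The proof is the $L^2$ argument of \citet{cordoba}.

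\begin{lemma}[Nikodym inequality]\label{lem:nikodym}
Let $d\ge2$, $V,Q\subseteq\Omega$, $s\in(0,1)$ and $\sigma>0$. Let $\Sigma$ be a set of unit vectors. Suppose that every slab $T$ of width $\delta\le s$ that has its normal in $\Sigma$ and meets $V$ satisfies $|T\cap Q|\ge\sigma\delta$. Then every union $U$ of at most $m$ slabs with normals in $\Sigma$, of any widths, satisfies
\[
|U\cap V|\le C(d,s,\sigma)\Big(|U\cap Q|\log m+\frac1m\Big).
\]
\end{lemma}

\begin{proof}
Let $\delta=s/m^2$. The slabs of width less than $\delta$ cover a volume at most $C_d/m$ of $\Omega$. Let $F$ be the part of $V$ covered by the other slabs. Each of those is a finite union of slabs of width exactly $\delta$. So we can assign measurably to each $x\in F$ a slab $T_x\subseteq U$ of width $\delta$ that contains $x$ and has normal $e_x\in\Sigma$. We claim that
\begin{equation}\label{eq:overlap}
|T_x\cap T_{x'}\cap\Omega|\le\frac{C_d\,\delta^2}{\delta+\zeta},\qquad\text{where }\zeta=|e_x^\top(x'-x)|.
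\end{equation}
This is clear if $\zeta\le4\delta$ or if the intersection is empty. Otherwise, let $z$ be in the intersection, and orient the normals so that their angle $\psi$ is at most $\pi/2$. Then
\[
\zeta\le\delta+|e_x^\top(x'-z)|\le2\delta+\sqrt d\,\|e_x-e_{x'}\|.
\]
So $\psi\ge\zeta/(2\sqrt d)$. The intersection has volume at most $C_d\delta^2/\sin\psi$, which proves \eqref{eq:overlap}.

The function $\Phi=\int_F\1_{T_x}\,dx$ vanishes outside $U$. By hypothesis, $\int_Q\Phi\ge\sigma\delta|F|$. Integrating \eqref{eq:overlap} over $x'$ and then over $x$ gives $\int_\Omega\Phi^2\le C_d\delta^2|F|\log(1/\delta)$. The Cauchy--Schwarz inequality now yields $\sigma^2|F|\le C_d|U\cap Q|\log(1/\delta)$.
\end{proof}

\begin{definition}[Undecided set]
The \emph{undecided set} $Z$ consists of the points $x\in(0,1)^d$ such that $|r|$ has essential infimum zero on every neighborhood of $x$. A \emph{hyperplane section} is the intersection of a hyperplane with $(0,1)^d$.
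\end{definition}

If $r$ is continuous, $Z$ is the set where the two classes are equally likely. The next theorem makes no regularity assumption on $r$ and places no bound on the weights.

\begin{theorem}[Logarithmic barrier]\label{thm:lower}
Let $X$ have a density bounded below by a positive constant on $\Omega$. Suppose that some point $x_0\in Z$ lies on no hyperplane section contained in $Z$. Then there is $c_0>0$ such that, for all $m\ge2$,
\[
\cE_m\ge\frac12\inf_{f\in\cF_m}\E\big[(f(X)-r(X))^2\big]\ge\frac{c_0}{\log m}.
\]
\end{theorem}

\begin{proof}
The hypothesis forces $d\ge2$. Let $f\in\cF_m$ and $\varepsilon=\int_\Omega(f-r)^2$. By \eqref{eq:kl}, it suffices to bound $\varepsilon$ from below. No constant in this proof depends on $f$ or $m$.

\textbf{Test cylinders.} The set $D=(0,1)^d\setminus Z$ is open and meets every hyperplane through $x_0$. For a unit vector $e_0$, choose a point of $D$ on the hyperplane through $x_0$ with normal $e_0$. Around that point, choose a closed solid cylinder in $D$ with axis $e_0$. It is a union of segments parallel to $e_0$, which we call axial. If $e$ is close to $e_0$ and $|t|$ is small, the hyperplane
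\[
H_{e,t}=\{x:e^\top(x-x_0)=t\}
\]
meets each axial segment in exactly one point.

By compactness, there are cylinders $Q_1,\dots,Q_p\subseteq D$, a partition $\Sigma_1,\dots,\Sigma_p$ of the unit sphere, and $s\in(0,1)$ such that this holds for $Q_i$ whenever $e\in\Sigma_i$ and $|t|\le2s$. Decrease $s$ so that the ball $V$ of center $x_0$ and radius $s$ lies in $\Omega$. If $\sigma$ is the smallest base area of the cylinders, then
\begin{equation}\label{eq:cross}
\big|\{x\in Q_i:e^\top(x-x_0)\in I\}\big|\ge\sigma|I|\qquad\text{for }e\in\Sigma_i\text{ and intervals }I\subseteq[-2s,2s].
\end{equation}
The set $Q=\bigcup_iQ_i$ is compact in $D$, so $|r|\ge2\theta$ almost everywhere on it, for some $\theta\in(0,1)$. Therefore
\[
E=\{x\in Q:|f(x)|\le\theta\}\quad\text{satisfies}\quad|E|\le\varepsilon/\theta^2.
\]
We may assume $\varepsilon<\theta^2\sigma s/2$. Then $|E|<\sigma s/2<|Q|$, so no unit is identically zero.

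Write the affine function of each nonconstant unit as $a(e^\top(x-x_0)-t)$, with $a>0$ and $\|e\|=1$. Call the unit \emph{near} if $|t|\le2s$. All other units, including the constant ones, are \emph{far}.

\textbf{Far units.} For a far unit, let $\beta_k=\sup_V\phi(\ell_k)<\infty$. There is a set $P_k\subseteq Q$ of volume at least $\sigma s$ on which $\phi(\ell_k)\ge\beta_k$. Indeed, apply \eqref{eq:cross} with $I=[s,2s]$ if $t>2s$, and with $I=[-2s,-s]$ if $t<-2s$. For a constant unit, take $P_k=Q$.

Let $\beta=\sum\beta_k$ and $\Psi=\sum\beta_k\1_{P_k}$, summed over the far units. Then $\Psi\le\beta$ and $\int_Q\Psi\ge\sigma s\beta$. As $|Q|\le1$, we have $\Psi\ge\sigma s\beta/2$ on a subset of $Q$ of volume at least $\sigma s/2$. This subset contains a point outside $E$, at which $\Psi\le-\log|f|\le\log(1/\theta)$. So on $V$, the product of the far units has modulus at least
\[
e^{-\beta}\ge\gamma:=\theta^{2/(\sigma s)}.
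\]

\textbf{Near units.} Let $g_i\ge|f|$ be the modulus of the product of the near units with $e\in\Sigma_i$. Each of these units vanishes at one point of every axial segment of $Q_i$. Lemma~\ref{lem:deep} and Fubini's theorem give
\[
\int_{Q_i}(1-g_i)\le C_\theta|E|\le C\varepsilon.
\]
By Property~\ref{prop:random}, $1-g_i(x)=\P(x\in U_i)$, where $U_i$ is a random union of at most $m$ slabs with normals in $\Sigma_i$. By \eqref{eq:cross}, Lemma~\ref{lem:nikodym} applies to $V$, $Q_i$ and $\Sigma_i$. Taking expectations in it, we obtain
\[
\int_V(1-g_i)\le C\Big(\varepsilon\log m+\frac1m\Big).
\]

\textbf{Combining the bounds.} Since $x_0\in Z$, the set $A=\{x\in V:|r(x)|\le\gamma/2\}$ has positive volume. On $V$ we have $|f|\ge\gamma\big(1-\sum_i(1-g_i)\big)$. Hence
\[
\sqrt\varepsilon\ge\int_A(|f|-|r|)\ge\frac\gamma2|A|-C\Big(\varepsilon\log m+\frac1m\Big).
\]
So $\varepsilon\log m$ is bounded below for all large $m$. The remaining values of $m$ follow because the classes $\cF_m$ are nested.
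\end{proof}

\begin{corollary}[Exact rate]\label{cor:exact}
Let $d\ge2$, and let $X$ be uniform on $\Omega$. Let $r=\lambda y$ be as in Theorem~\ref{thm:upper}. If $\{y=0\}$ has positive volume and lies at positive distance from the boundary of $\Omega$, then $\cE_m=\Theta(1/\log m)$. Equivalently, the number of units needed to reach excess log-loss $\varepsilon$ is $\exp(\Theta(1/\varepsilon))$ as $\varepsilon\to0$.
\end{corollary}

\begin{proof}
The set $Z$ is nonempty and stays away from the boundary of $\Omega$, so it contains no nonempty hyperplane section. Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

This applies to the noisy square of Example~\ref{ex:square}, with $\lambda=1$ and $\alpha=\frac12$.

\begin{remark}[Noiseless labels]\label{rem:open}
If $|r|=1$ everywhere, then $Z$ is empty and Theorem~\ref{thm:lower} gives nothing. Its proof uses only the modulus of the score, where slabs cannot cancel each other. In the sign, they can cancel modulo two. We have not proved that the order $1/\log m$ is optimal for noiseless labels, or for the misclassification error in Theorem~\ref{thm:universal}.
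\end{remark}

\section{Conclusion}

Checkered regression can approximate every decision rule under every distribution. For two classes on the cube, we identified the posteriors in its closure. We also showed that $1/\log m$ is the exact order of its excess log-loss for approximable piecewise constant posteriors that satisfy the margin condition and have an enclosed region of pure noise. Three questions remain open:
\begin{itemize}
\item Can cancellations modulo two beat the rate $1/\log m$ for noiseless labels, already for a quadrant?
\item How do the optimal rates change with more classes, when a single SoftArgMax factor can create corners?
\item Can cross gradient descent \citep{achab}, with an adaptive reference distribution, find arrangements as accurate as those constructed here?
\end{itemize}

\end{document}
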